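# Gradient-Free Convex Optimization with Replay: The $\varepsilon^{-2}$ Rate in Near-Linear Storage

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider minimizing a continuous convex loss with values in $[0,1]$, over a well-rounded convex set in $\mathbb R^p$, from measurements with sub-Gaussian noise. Methods of the SPSA type store a few vectors, but their guarantee for Lipschitz losses is of order $\varepsilon^{-4}$ measurements at accuracy $\varepsilon$. Known methods with the optimal order $\varepsilon^{-2}$ store a $p\times p$ matrix. We show that the matrix is unnecessary. With probability $0.9$, the proposed algorithm reaches accuracy $\varepsilon$ using $\mathrm{poly}(p,\log(1/\varepsilon))\,\varepsilon^{-2}$ measurements and $O(p\log^2(p/\varepsilon))$ bits, random seeds included. Its preconditioner is regenerated, column by column, from fresh noisy measurements whenever it is needed. For each fixed $\alpha\in(0,1]$, the method also gives cumulative excess loss $\mathrm{poly}(p,\log n)\,n^{(1+\alpha)/2}$ over $n$ measurements, with the same probability. The polynomial factors are large and have not been optimized.

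## 1 INTRODUCTION

Simultaneous Perturbation Stochastic Approximation (SPSA), introduced in (Spall 1992), minimizes a loss $L$ of $p$ parameters from noisy measurements while keeping only a few vectors. Its second-order form (Spall 2000) adapts to the shape of $L$ but keeps a $p\times p$ matrix, as does the faster implementation in (Zhu, Wang, and Spall 2019). The report (Abdulla and Bhatnagar 2006) saves measurements by storing very little: an old measurement or an old gradient estimate. It contrasts this with the quadratic storage of a Hessian, and notes that a perturbation need not be stored if it can be generated again. This suggests a question. Does the best convergence rate require a stored matrix, or can the matrix also be generated again?

For general convex losses, existing methods fall into two groups. Descent along a one-measurement gradient estimate uses linear storage and order $\varepsilon^{-4}$ measurements on Lipschitz losses (Flaxman, Kalai, and McMahan 2005). A Lipschitz gradient improves this to $\varepsilon^{-3}$, which is a barrier for methods that see the loss only through a biased gradient oracle (Hu et al. 2016).

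The order $\varepsilon^{-2}$, necessary even for $p=1$, is attained by ellipsoid methods (Agarwal et al. 2013), annealing (Belloni et al. 2015) and online Newton methods (Fokkema et al. 2024; Bakhtiari et al. 2026). All of these keep a matrix. To our knowledge, that order has not previously been attained in subquadratic storage without further assumptions such as strong convexity.

Here we attain it in near-linear storage. Section 2 gives a sampler that consults its preconditioner rarely. Section 3 makes the sampler's output reproducible despite noise, so that it can serve as the next preconditioner. Section 4 assembles the optimization method, and Section 5 compares it with known limits. Throughout, $\mathbb B$ is the Euclidean unit ball.

**Assumption 1** *The set $\Theta$ is compact and convex, $\mathbb B\subseteq\Theta\subseteq p\mathbb B$, and a membership oracle for $\Theta$ is available. The loss $L:\Theta\to[0,1]$ is continuous and convex, with minimum $L^*=L(\theta^*)$.*

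**Assumption 2** *A measurement at $\theta_k\in\Theta$ returns $L(\theta_k)+z_k$. Conditionally on the past and $\theta_k$, $Ee^{tz_k}\le e^{t^2\sigma^2/2}$ for all real $t$, where $\sigma\in[0,1]$ is known.*

Storage is counted in bits and includes workspace. The algorithm may flip fair coins, but must store any that it wants to read again. Let $0<\varepsilon\le1/2$ and $\ell=\lceil\log_2(2p/\varepsilon)\rceil$.

**Theorem 1** *There is an absolute constant $C$ such that, under Assumptions 1 and 2 and for every $\alpha\in(0,1]$, Algorithm 3 uses at most $Cp\ell^2$ bits. With probability at least $0.9$:*

*(a) it returns $\hat\theta$ with $L(\hat\theta)\le L^*+\varepsilon$;*

*(b) it makes at most $(p\ell)^{C/\alpha}\left(\sigma^2\varepsilon^{-2}+\varepsilon^{-1-\alpha}\right)$ measurements;*

*(c) its excess loss $\sum_k(L(\theta_k)-L^*)$ is at most $(p\ell)^{C/\alpha}\varepsilon^{-1-\alpha}$.*

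Taking $\alpha=1$ gives the rate in the title.

The idea is to work with sublevel sets whose heights above $L^*$ decrease by a factor $R$. Samples from one set precondition the next, and are recomputed at each use. Resolving the higher set takes $R^2$ times fewer measurements, so recomputation is affordable if it occurs much less than $R^2$ times. A random walk would use the preconditioner about $R^2$ times. We use straight-line motion with reflections, which needs it about $R$ times.

The following constants are fixed throughout:
$$q=4(p+1),\quad m=4p,\quad n_r=\lceil5q\ln(10q/\varepsilon)\rceil,\quad n_s=1600q^2n_r,$$
$$\nu=(100qn_sn_r)^{-1},\quad \kappa=q^3/\nu,\quad \Lambda=20q^2\kappa R.$$
The ratio $R\in[2,5q/\varepsilon]$ is chosen later. A quantity is *moderate* if it is at most $(p\ell)^{O(1)}$, uniformly in $R$. Thus $\Lambda/R$ is moderate and $\log\Lambda=O(\ell)$.

We use three standard facts.

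- **(F1)** If the uniform law on a convex body $K$ has mean $c^\circ$ and identity covariance, then $\mathbb B\subseteq K-c^\circ\subseteq(p+1)\mathbb B$ (Kannan, Lovász, and Simonovits 1995). We call such coordinates *isotropic*. In them, $\mathbb B\subseteq K-K\subseteq(q/2)\mathbb B$.
- **(F2)** A log-concave density on $\mathbb R$ with variance one is bounded by one (Lovász and Vempala 2007).
- **(F3)** A log-concave law $\pi$ satisfies $\mathrm{Var}_\pi f\le C\,E_\pi|y|^2\,E_\pi|\nabla f|^2$, with $C$ absolute (Bobkov 1999).

## 2 ALGORITHM BOUNCE

A *state* is a triple $(c,\tau,s)$ with $c\in\Theta$, $\tau\le2$ and $0<s\le1$. Its set is $K=\{\theta\in\Theta:L(\theta)\le\tau\}$ and its gap is $\gamma=\tau-L^*$. The state is *valid* if
$$L(c)\le\tau-s,\qquad \gamma\le5qs,\qquad c+\tfrac1{2q}(K-K)\subseteq K.\tag{1}$$
In particular $s\le\gamma$. States in Sections 2 and 3 are valid and have $s>\varepsilon/(5q)$.

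If $K'$ is a higher sublevel set with gap $\gamma'$, shrinking it towards $\theta^*$ gives
$$K-K\supseteq(\gamma/\gamma')(K'-K').\tag{2}$$
Taking $K'=\Theta$ shows that $K-c$ contains a ball of radius $2^{-O(\ell)}$ about the origin.

Let $U(y)=\inf\{t>0:c+y/t\in K\}$ be the gauge of $K-c$. We evaluate it using confidence intervals of half-width $\sigma\sqrt{C\ell/n}$ around averages of $n$ measurements. Each interval fails with conditional probability at most $2e^{-C\ell/2}$.

**Lemma 1** *Suppose $U(y)\le M$, where $M$ and $1/\eta$ lie in $[1,(p\ell R)^{O(1)}]$. If the confidence intervals are correct, $U(y)$ can be computed to within $\eta$ using $O(p\ell)$ bits and $(p\ell R)^{O(1)}(1+\sigma^2/s^2)$ measurements. The excess loss is at most $(p\ell R)^{O(1)}/s$. When $\sigma=0$, $O(\ell)$ measurements suffice.*

*Proof:* Put $\beta=\eta/(4M)$. To test $x=c+y/t$, answer "out" if $x\notin\Theta$. Otherwise average $n=1,2,4,\ldots$ measurements at $x$. Answer "out" as soon as the interval lies above $\tau$. Failing that, answer "in" once its length is at most $\beta s$.

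"Out" implies $U(y)>t$. "In" implies $L(x)\le\tau+\beta s$, so convexity and (1) give
$$L\Big(c+\frac{x-c}{1+\beta}\Big)\le\frac{\tau+\beta s+\beta(\tau-s)}{1+\beta}=\tau.$$
Hence $U(y)\le(1+\beta)t$. Bisection on $t\in(0,M]$ therefore needs $O(\ell)$ tests. By the remark after (2), rounding points and measurements to $O(\ell)$ bits is absorbed in the tolerance.

A test takes $O(1+\sigma^2\ell/(\beta s)^2)$ measurements. If $G=L(x)-\tau\le\gamma$, each has excess loss at most $10qs$. If $G>\gamma$, the test ends after $O(1+\ell/G^2)$ measurements, each with excess loss at most $\min(1,2G)$. Their total is $O(\ell/s)$. □

Our aim is to sample $Y$ with density proportional to $e^{-U}$. Since $e^{-U(y)}=\int_0^\infty e^{-t}\,1\{y\in t(K-c)\}\,dt$, we can write
$$Y=\Gamma X,\tag{3}$$
where $X$ is uniform on $K-c$ and $\Gamma$ is an independent Gamma$(p+1)$ variable.

The preconditioner is a $p\times m$ matrix $B$ with columns $b_i$ and ellipsoid $\mathcal E(B)=\{Bw:|w|\le1\}$. It is *admissible* for the state if
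$$\Lambda^{-1}\mathcal E(B)\subseteq K-c\subseteq\kappa\,\mathcal E(B).\tag{4}$$
It is accessed through *passes*, in which $b_1,\ldots,b_m$ are presented one at a time.

Put $A=2\sqrt m\Lambda$, $\lambda=\sqrt mA$, $D=C_1p\kappa$ and $n_f=\lceil C_2p^4\ell\rceil$, with $C_1,C_2$ large absolute constants. Let $\rho$ be the largest power of two not exceeding $\nu/(4mpA^3D^2)$.

**Algorithm 1 (BOUNCE)** Start at $y=BZ/\Lambda$, with $Z$ standard Gaussian in $\mathbb R^m$. Make $n_f$ flights and return $y$.

In a flight, draw $w$ uniformly from the sphere $|w|=\sqrt m$ in $\mathbb R^m$. Follow $\dot y=Bw$ for an exponential time of mean $D$. At the times of a Poisson process of rate $\lambda$, make the following *attempt*:

1. Draw $\xi$ uniformly from $[-\rho,\rho]^m$. With $x_i=y+B\xi-\xi_ib_i$, compute
$$d_i=\frac{U(x_i+\rho b_i)-U(x_i-\rho b_i)}{2\rho},\qquad1\le i\le m.$$
2. Draw independent uniform $u_i\in[0,1)$ and set $a_i=\rho\lfloor d_i/\rho+u_i\rfloor$.
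3. With probability $(w^Ta)_+/\lambda$, replace $w$ by $Q_aw=w-2(w^Ta)a/|a|^2$.

An attempt takes at most three passes: for $B\xi$, for the $d_i$, and for the new velocity $Bw$. Only $O(p)$ numbers are held.

This is a bouncy particle sampler (Bouchard-Côté, Vollmer, and Doucet 2018) with unbiased gradient estimates, as in (Pakman et al. 2017). For exact gradients and convex potentials, its fast relaxation is proved in (Lu and Wang 2022), whose use of Bochner's inequality we follow. We need a version for finite differences of a nonsmooth potential.

Let $V(y)=EU(y+B\xi)$, and let $\pi$ have density proportional to $e^{-V}$.

**Lemma 2** *If $B$ is admissible, a flight preserves $\pi$ and multiplies the $\chi^2$-divergence from $\pi$ by at most $1-1/(324m^2p)$.*

*Proof:* The algorithm commutes with invertible linear changes of $y$, so assume $BB^T=I$. Then $|b_i|\le1$, and $U$ and $V$ are convex and $\Lambda$-Lipschitz, with
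$$|V-U|\le\Lambda\rho\sqrt m\le\nu/100.\tag{5}$$
Integration over $\xi_i$ gives $Ed_i=b_i^T\nabla V(y)$. Thus $\nabla V$ is Lipschitz and $Ea=B^T\nabla V$. Also $|a|\le A$, so the probability in step 3 is at most one. By (3)–(5) and (F3), $\mathrm{Var}_\pi f\le D^2E_\pi|\nabla f|^2$.

Let $\mu$ be the product of $\pi$ and the uniform law of $w$. Norms and inner products below are those of $L^2(\mu)$, with the Frobenius norm for matrices. With $v=Bw$, the generator during a flight is
$$\mathcal A\phi=v^T\nabla_y\phi+E_a\big[(w^Ta)_+\{\phi(y,Q_aw)-\phi(y,w)\}\big].$$
The first term generates a strongly continuous group because $V$ is Lipschitz. The second is a bounded operator. Hence smooth compactly supported functions form a core.

For such $\phi$, the first term integrates to $\int\phi\,v^T\nabla V\,d\mu$. Substituting $w\mapsto Q_aw$ shows that the second integrates to $-\int\phi\,E_a[w^Ta]\,d\mu$. These cancel. So $\mu$ is invariant, and $\mathcal A$ and $\mathcal A^*$ generate contraction semigroups.

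Suppose $y$ starts with density $1+h$ relative to $\pi$. At the end of the flight, $(y,w)$ has density $1+\tilde h$ relative to $\mu$, where $\tilde h=(I-D\mathcal A^*)^{-1}h$. Since $\langle\tilde h,h-\tilde h\rangle=-D\langle\tilde h,\mathcal A^*\tilde h\rangle\ge0$,
$$\|\tilde h\|^2\le\|h\|^2-\|h-\tilde h\|^2.\tag{6}$$
Integrating out $w$ cannot increase the norm. It remains to bound $\|h-\tilde h\|$ from below.

By Appendix 1 it suffices to treat $h=\mathrm{tr}\nabla^2f-\nabla V^T\nabla f$ with $f\in C_c^\infty(\mathbb R^p)$. Integration by parts gives
$$\|h\|^2=\|\nabla^2f\|^2+E_\pi[\nabla f^T\nabla^2V\nabla f],\qquad\|\nabla f\|^2=-\langle f-E_\pi f,h\rangle.$$
Convexity and the variance inequality then give
$$\|\nabla^2f\|\le\|h\|,\qquad\|\nabla f\|\le D\|h\|,\qquad\|\nabla V^T\nabla f\|\le(1+\sqrt p)\|h\|.\tag{7}$$

Take $\phi=v^T\nabla f$. Then $\|\phi\|\le D\|h\|$, and
$$\mathcal A\phi=v^T\nabla^2f\,v-2E_a\Big[\frac{(w^Ta)_+^2}{|a|^2}(Ba)^T\nabla f\Big],$$
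with the bracket equal to zero at $a=0$. We have $Evv^T=I$ and $E_w(w^Ta)_+^2=|a|^2/2$. The average of $\mathcal A\phi$ over $w$ is therefore $h$.

Let $\delta(y)=E_a|a-B^T\nabla V(y)|$. Appendix 1 proves that
$$\|\delta\,\nabla f\|\le6\|h\|.\tag{8}$$
Using $|v|^2\le|w|^2=m$, (7) and (8), we obtain
$$\|\mathcal A\phi\|\le m\|\nabla^2f\|+2m\big(\|\nabla V^T\nabla f\|+\|\delta\nabla f\|\big)\le17m\sqrt p\,\|h\|.$$
Finally, $\langle\tilde h,\mathcal A\phi\rangle=\langle\tilde h-h,\phi\rangle/D$. Therefore
$$\|h\|^2=\langle h,\mathcal A\phi\rangle=\langle h-\tilde h,\mathcal A\phi-\phi/D\rangle\le18m\sqrt p\,\|h-\tilde h\|\,\|h\|.$$
Substitution in (6) proves the claim. □

A *digital run* is Algorithm 1 carried out with $O(\ell)$-bit numbers and coin flips, but with exact values of $U$. It is *safe* if it finishes within the cap specified in Appendix 2 and every $d_i/\rho+u_i$ is at least $\zeta$ from the nearest integer. The margin $\zeta=(p\ell R)^{-O(1)}$ is also specified there.

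The gauge enters only through step 2. Consequently, **a safe run is unchanged, bit for bit, when each value of $U$ is altered by at most $\eta=\zeta\rho^2/2$.**

**Lemma 3** *There is a moderate $P\ge p\ell$, independent of $R$, such that the following hold whenever $B$ is admissible.*

*(i) A digital run uses $O(p\ell)$ bits and evaluates $U$ only where $U\le(p\ell R)^{O(1)}$. Any $m$ runs together use at most $PR$ passes, $PR$ gauge evaluations and $PR$ blocks of $O(p\ell)$ coins.*

*(ii) With fair coins, a run can be coupled with $Y$ of (3) so that, with probability at least $1-\nu$, it is safe and its output lies in $Y+\nu(K-K)$.*

*Proof:* Take $BB^T=I$ again. The starting law is $N(0,\Lambda^{-2}I)$. By (4) and (5), $V(y)\le\Lambda|y|+1$ and $\int e^{-V}\le e\,p!\,(2\kappa)^p$. The starting density relative to $\pi$ is thus at most $e^3p!\,(2\kappa\Lambda)^p=e^{O(p\ell)}$.

By Lemma 2 and (5), the output of Algorithm 1 is within $\nu/5$ of $Y$ in total variation. The expected number of attempts is $n_f\lambda D$, a moderate multiple of $R$. Appendix 2 caps this number and accounts for finite precision. □

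## 3 ALGORITHM REPLAY

Call a $p\times m$ matrix $B'$ a *frame* for $K$ if
$$\kappa^{-1}(K-K)\subseteq\mathcal E(B')\subseteq\kappa(K-K).\tag{9}$$
We show that $m$ outputs of BOUNCE form a frame. Reproducing them requires the same coins each time, and there are too many coins to store. The following theorem supplies a short substitute.

**Nisan's generator** (Nisan 1992). *For $2\le T\le2^S$, there is a map from seeds of $O(S\log T)$ bits to sequences of $T$ blocks of $S$ bits with the following properties. Each block is computable from the seed in $O(S)$ further bits. For every automaton with at most $2^S$ states that reads the blocks once in order, the acceptance probabilities under a uniform seed and under independent uniform blocks differ by at most $2^{-S}$.*

The automaton's transitions are arbitrary, so they may depend on $L$. We take $T=\lceil PR\rceil$ and $S=C_3p\ell$, with $C_3$ large. Combining this generator with random rounding to permit recursive recomputation is an idea from (Saks and Zhou 1999). Here the rounding removes measurement noise.

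**Algorithm 2 (REPLAY)** Given a state, a seed and pass access to an admissible $B$, make $m$ consecutive runs of BOUNCE. Take the coins from the generator, and evaluate $U$ to accuracy $\eta$ by Lemma 1. Present each output as the next column of $B'$, and then discard it.

**Lemma 4** *Fix the state and an admissible $B$. With probability at least $1-3m\nu$ over the seed, the $m$ digital runs are safe and their outputs form a frame $B'$ for $K$. For such a seed, every execution of REPLAY with correct confidence intervals presents this same $B'$.*

*Proof:* Use isotropic coordinates for $K$, and put $t=q\nu$ and $r=q^2/\nu$. First suppose the coins are fair, so that the runs are independent.

By (3), $E|Y|\le q^2/8$. Lemma 3 and Markov's inequality show that some run is unsafe, or has output longer than $r$, with probability at most $2m\nu$.

For a unit vector $x$, (F2) and (3) give $\Pr(|x^TY|\le2t)\le4tE\Gamma^{-1}\le4t$. Each output $b_i'$ thus satisfies $\Pr(|x^Tb'_i|\le t)\le5t$.

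Take a net of the unit sphere with mesh $t/(2r)$ and at most $(6q/\nu^2)^p$ points. The probability that some net point $x$ has $\max_i|x^Tb'_i|\le t$ is at most
$$(6q/\nu^2)^p(5q\nu)^{4p}=(3750q^5\nu^2)^p\le\nu.$$

The first bad event, and the bad event for each net point, are each recognized by an automaton that holds the sampler's registers, its counters and one flag. The fixed objects $U$ and $B$ are built into the transitions. These automata have $2^{O(p\ell)}$ states, and there are $2^{O(p\ell)}$ of them. For $C_3$ large, using the generator adds at most $\nu$ to the union bound. The total is at most $3m\nu$.

Outside these events, $|b_i'|\le r$ for all $i$, and $\max_i|x^Tb_i'|\ge t/2$ for every unit $x$. Hence
$$(t/2)\mathbb B\subseteq\mathcal E(B')\subseteq r\sqrt m\,\mathbb B,$$
which gives (9) by (F1). The final assertion follows from safety. □

## 4 ALGORITHM CENTERS

The outer iteration is a method of centers (Huard 1967). Its centroids are estimated by sampling, and earlier samples precondition later ones, as in (Bertsimas and Vempala 2004). Set
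$$R=\min\{P^{1/\alpha},\,5q/\varepsilon\}.$$

The algorithm keeps a stack of states $(c_j,\tau_j,s_j)$, $0\le j\le J$, with a seed for each $j\ge1$. The matrix $B_0$ is the identity padded with zero columns. For $j\ge1$, a pass over $B_j$ means an execution of REPLAY with the $j$-th state and seed, using passes over $B_{j-1}$. No $B_j$ is stored.

**Algorithm 3 (CENTERS)** Start with $J=0$ and $(c,\tau,s)=(c_0,\tau_0,s_0)=(0,2,1)$. Repeat:

1. Make $n_s$ runs of BOUNCE for the current state, using $B_J$, fresh coins and Lemma 1. If $\bar y$ is their average, put $\bar c=c+\bar y/(p+1)$.
2. By averaging measurements, obtain an estimate $\hat d$ of $d=\tau-L(\bar c)$ with error at most $s/(20q)$.
3. Replace $(c,\tau,s)$ by $(\bar c,\ \tau-\hat d/3,\ \hat d/3)$.
4. If $5qs\le\varepsilon$, return $c$. Otherwise, if $s\le s_J/R$, increase $J$ by one and push the current state with a fresh seed.

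The algorithm halts with failure if a register overflows, if $\bar c\notin\Theta$, or if it has not returned after $n_r$ rounds.

### 4.1 Convergence Analysis

**Lemma 5** *Suppose the current state is valid and $B_J$ is admissible. Except with probability $n_s\nu+16q^2/n_s$ over the fresh coins, the digital runs in step 1 are safe and*
$$\bar c+q^{-1}(K-K)\subseteq K.\tag{10}$$
*If (10) holds and step 2 is accurate, the new state is valid and its gap $\gamma'$ satisfies*
$$\gamma/2\le\gamma'\le\big(1-\tfrac1{5q}\big)\gamma.\tag{11}$$

*Proof:* Use isotropic coordinates. By (3), $Y/(p+1)$ has mean $c^\circ-c$ and second moment at most $q^2$. An average of $n_s$ copies is within $1/4$ of its mean, except with probability $16q^2/n_s$. Lemma 3 then gives $|\bar c-c^\circ|\le1/2$, and (10) follows from (F1).

By (10), $x=\bar c+(\bar c-\theta^*)/q$ belongs to $K$. Since $\bar c=(qx+\theta^*)/(q+1)$, convexity gives
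$$\gamma/(q+1)\le d\le\gamma.$$
The error in step 2 is therefore at most $d/10$. The new scale $s'$ lies in $[0.3d,0.4d]$, and hence in $[\gamma/(5q),\gamma/2]$. Since $\gamma'=\gamma-s'$, this proves (11) and the second condition in (1). The first condition follows from $2s'\le d$.

On $\bar c+\frac12(K-\bar c)$ the loss is at most $\tau-d/2$, so this set lies in the new set $K'$. Together with (10) and $K'\subseteq K$, this proves the third condition. □

*Proof of Theorem 1(a):* Call it an *error* if a confidence interval fails, a measurement overflows its register, or an exceptional event of Lemma 4 or 5 occurs. We show by induction that, until the first error, all states are valid, each $B_j$ is a reproducible frame for the set $K_j$ of the $j$-th state, and every preconditioner used is admissible.

The initial state is valid and $B_0$ is a frame for $K_0=\Theta$, by Assumption 1.

Consider a state sampled with $B_j$. Either its scale exceeds $s_j/R$, or it is the next stack state, in which case the scale of the preceding round exceeded $s_j/R$. By (1) and (11), in both cases
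$$\gamma\ge\frac{s_j}{2R}\ge\frac{\gamma_j}{10qR}.$$
Now (1), (2) and (9) give
$$\frac{\mathcal E(B_j)}{20q^2\kappa R}\subseteq\frac{K-K}{2q}\subseteq K-c\subseteq K_j-K_j\subseteq\kappa\mathcal E(B_j).$$
This is (4). Lemmas 4 and 5 continue the induction. Their probability bounds apply conditionally on the past, since each seed and each set of fresh coins is drawn after the state and preconditioner have been determined.

By (11), within $n_r$ rounds we have $s\le\gamma\le\varepsilon/(5q)$, so the algorithm returns. When it does, $L(c)-L^*\le\gamma\le5qs\le\varepsilon$.

The exceptional events of the two lemmas have total probability at most
$$n_r(3m\nu+n_s\nu+16q^2/n_s)\le0.03.$$
The count in Section 4.2 shows that at most $2^{O(\ell)}$ measurements precede the first error. With sufficiently large constants in the interval widths and register lengths, the remaining errors have total probability at most $0.01$. □

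### 4.2 Measurements and Storage

*Proof of Theorem 1(b), (c) and the storage bound:* Let $J$ be the final stack height. Step 4 ensures $s_{j+1}\le s_j/R$ and $s_J>\varepsilon/(5q)$. Hence
$$R^{J-j}<5qs_j/\varepsilon.\tag{12}$$
In particular, $J\ge1$ forces $R=P^{1/\alpha}$.

Let $N_j$ be the total number of passes over $B_j$, with $N_{J+1}=0$. These passes are requested either by step 1 or by a pass over $B_{j+1}$. By Lemma 3,
$$N_j\le PR\,(n_rn_s+N_{j+1}),\qquad\text{so}\qquad N_j\le2n_rn_s(PR)^{J-j+1}.$$
If $J\ge1$, then $PR=R^{1+\alpha}$. By (12), the number of gauge evaluations made by REPLAY at stack state $j\ge1$ is at most
$$PR\,N_j\le(p\ell R)^{O(1)}(5qs_j/\varepsilon)^{1+\alpha}.\tag{13}$$

Multiply (13) by the costs in Lemma 1. Since $5qs_j/\varepsilon\ge1$, $s_j\le1$ and $\alpha\le1$,
$$\Big(\frac{5qs_j}{\varepsilon}\Big)^{1+\alpha}\Big(1+\frac{\sigma^2}{s_j^2}\Big)\le(5q)^2\big(\varepsilon^{-1-\alpha}+\sigma^2\varepsilon^{-2}\big),$$
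$$\Big(\frac{5qs_j}{\varepsilon}\Big)^{1+\alpha}\frac1{s_j}\le(5q)^2\varepsilon^{-1-\alpha}.$$
There are $O(\ell)$ stack states. Steps 1 and 2 themselves make at most $n_r(n_sPR+1)$ evaluations, at scales above $\varepsilon/(5q)$, and obey the same bounds. As $R\le P^{1/\alpha}$, parts (b) and (c) follow.

At any moment, at most one pass over each $B_j$ is in progress. States and registers therefore take $O((J+1)p\ell)$ bits. If $J\ge1$, then $P\le R$, so each seed takes $O(p\ell\log R)$ bits. By (12), $J\log R=O(\ell)$. The total is $O(p\ell^2)$. □

## 5 CONSEQUENCES AND COMPARISON

**Corollary 1** *Under Assumptions 1 and 2, for every $\alpha\in(0,1]$ and known horizon $n\ge4$, an algorithm with $O(p\log^2(pn))$ bits achieves, with probability at least $0.9$,*
$$\sum_{k=1}^n(L(\theta_k)-L^*)\le(p\log(pn))^{O(1/\alpha)}\,n^{(1+\alpha)/2}.$$

*Proof:* Run Algorithm 3 with $\varepsilon=n^{-1/2}$, stopping at time $n$ if necessary. Make any remaining measurements at its output. These add at most $\sqrt n$ to the bound in Theorem 1(c). □

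**Corollary 2** *Under Assumption 1 with exact measurements, $O(p\ell)$ bits and $(p\ell)^{O(1)}\varepsilon^{-1}$ measurements suffice to reach accuracy $\varepsilon$ with probability at least $0.9$.*

*Proof:* Take $R=5q/\varepsilon$ instead. Section 4.1 is unchanged, and by (12) nothing is pushed. There are at most $n_rn_sPR$ gauge evaluations, each taking $O(\ell)$ measurements. □

The table omits factors polynomial in $p$ and logarithms from the measurement and loss columns. It omits only logarithms from the storage column.

| Method | Storage | Measurements | Cumulative excess loss |
|---|---|---|---|
| One-measurement descent, Lipschitz $L$ | $p$ | $\varepsilon^{-4}$ | $n^{3/4}$ |
| Ellipsoid or online Newton | $p^2$ | $\varepsilon^{-2}$ | $n^{1/2}$ |
| Algorithm 3, fixed $\alpha$ | $p$ | $\varepsilon^{-2}$ | $n^{(1+\alpha)/2}$ |

With Gaussian noise, finding the sign of a slope of order $\varepsilon$ takes order $\sigma^2\varepsilon^{-2}$ measurements. Writing down an answer takes order $p\log(1/\varepsilon)$ bits. Thus the exponent of $\varepsilon$ is optimal for fixed $\sigma>0$, and the storage is optimal up to logarithms. The price is a much higher power of $p$ than in the matrix methods, so the result concerns complexity and is not a practical proposal.

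The trade-off between storage and exact gradient queries was posed in (Woodworth and Srebro 2019). In that setting, near-linear storage is known to cost a polynomial factor in $p$ (Marsden et al. 2022). For feasibility problems with only a separation oracle, near-linear storage forces nearly $\varepsilon^{-2}$ queries (Blanchard 2024). Corollary 2 is consistent with that bound because it uses the values of one fixed convex function.

## 6 FUTURE DIRECTIONS

The smallest power of $p$ compatible with near-linear storage and the rate $\varepsilon^{-2}$ remains unknown. A sampler using a moderate multiple of $R^{b}$ passes, for some $b<1$, would remove $\alpha$ from Corollary 1. Replay also depends on the loss staying fixed, and we do not know whether similar rates are possible in small storage when the loss changes over time.

## REFERENCES

Abdulla, M. S., and S. Bhatnagar. 2006. SPSA algorithms with measurement reuse. Technical Report IISc-CSA-TR-2006-8, Indian Institute of Science.

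Agarwal, A., D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin. 2013. Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization* 23 (1).

Bakhtiari, A., K. Jamieson, T. Lattimore, and L. Ratliff. 2026. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.

Belloni, A., T. Liang, H. Narayanan, and A. Rakhlin. 2015. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. In *COLT*.

Bertsimas, D., and S. Vempala. 2004. Solving convex programs by random walks. *Journal of the ACM* 51 (4).

Blanchard, M. 2024. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. In *FOCS*.

Bobkov, S. G. 1999. Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability* 27 (4).

Bouchard-Côté, A., S. J. Vollmer, and A. Doucet. 2018. The bouncy particle sampler. *Journal of the American Statistical Association* 113 (522).

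Flaxman, A. D., A. T. Kalai, and H. B. McMahan. 2005. Online convex optimization in the bandit setting. In *SODA*.

Fokkema, H., D. van der Hoeven, T. Lattimore, and J. J. Mayo. 2024. Online Newton method for bandit convex optimisation. In *COLT*.

Hu, X., Prashanth L. A., A. György, and C. Szepesvári. 2016. (Bandit) convex optimization with biased noisy gradient oracles. In *AISTATS*.

Huard, P. 1967. Resolution of mathematical programming with nonlinear constraints by the method of centres. In *Nonlinear Programming*. North-Holland.

Kannan, R., L. Lovász, and M. Simonovits. 1995. Isoperimetric problems for convex bodies and a localization lemma. *Discrete and Computational Geometry* 13.

Lee, Y. T., A. Sidford, and S. Vempala. 2018. Efficient convex optimization with membership oracles. In *COLT*.

Lovász, L., and S. Vempala. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* 30 (3).

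Lu, J., and L. Wang. 2022. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Annals of Applied Probability* 32 (2).

Marsden, A., V. Sharan, A. Sidford, and G. Valiant. 2022. Efficient convex optimization requires superlinear memory. In *COLT*.

Nisan, N. 1992. Pseudorandom generators for space-bounded computation. *Combinatorica* 12 (4).

Pakman, A., D. Gilboa, D. Carlson, and L. Paninski. 2017. Stochastic bouncy particle sampler. In *ICML*.

Saks, M., and S. Zhou. 1999. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences* 58 (2).

Spall, J. C. 1992. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control* 37.

Spall, J. C. 2000. Adaptive stochastic approximation by the simultaneous perturbation method. *IEEE Transactions on Automatic Control* 45.

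Woodworth, B., and N. Srebro. 2019. Open problem: The oracle complexity of convex optimization with limited memory. In *COLT*.

Zhu, J., L. Wang, and J. C. Spall. 2019. Efficient implementation of second-order stochastic approximation algorithms in high-dimensional problems. arXiv:1906.09533.

## Appendix 1

We supply the two analytic steps of Lemma 2, keeping $BB^T=I$.

*Density.* Suppose $h\in L^2(\pi)$ is orthogonal to $\mathrm{tr}\nabla^2f-\nabla V^T\nabla f$ for all $f\in C_c^\infty$. Then $\varrho=he^{-V}$ solves $\mathrm{div}(\nabla\varrho+\varrho\nabla V)=0$ in distributions. Since $\varrho\nabla V$ is locally square integrable, interior regularity for the Laplacian gives $\varrho\in H^1_{\rm loc}$. Thus $h\in H^1_{\rm loc}$ and $\mathrm{div}(e^{-V}\nabla h)=0$.

Testing against $\psi^2h$, for a cutoff $\psi$, gives
$$E_\pi[\psi^2|\nabla h|^2]\le4E_\pi[|\nabla\psi|^2h^2].$$
Expanding the cutoff shows that $h$ is constant. The functions used in Lemma 2 are therefore dense among mean-zero functions. The bound proved there extends to all of these because $h\mapsto\tilde h$ is bounded and linear.

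*Proof of (8).* We first use the observation of (Lee, Sidford, and Vempala 2018) that a convex function is nearly linear around most points. If $U$ is smooth, convex and $\Lambda$-Lipschitz, the divergence theorem bounds the average of $\mathrm{tr}\nabla^2U$ over any ball of radius $1/A$ by $p\Lambda A$. The trace dominates the operator norm. Averaging over $y$ in such a ball therefore gives
$$\operatorname{avg}|\nabla U(y+x)-\nabla U(y+x')|\le p\Lambda A\,|x-x'|.\tag{14}$$
Mollification extends (14) to nonsmooth $U$.

Now $d_i$ is the conditional expectation of $b_i^T\nabla U(y+B\xi)$ given the coordinates of $\xi$ other than $\xi_i$. With $\xi'$ an independent copy of $\xi$,
$$\delta(y)\le m\rho+m\,E|\nabla U(y+B\xi)-\nabla U(y+B\xi')|.$$
Since $|B\xi-B\xi'|\le2\rho\sqrt m$, (14) bounds the average of $\delta$ by $m\rho(1+pA^2)$. Also $\delta\le2A$. On every ball of radius $1/A$, it follows that
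$$\operatorname{avg}\delta^2\le4mpA^3\rho\le D^{-2}.\tag{15}$$

For $|x|\le1/A$,
$$|\nabla f(y)|^2\le2|\nabla f(y+x)|^2+2A^{-2}\int_0^1|\nabla^2f(y+tx)|^2\,dt.$$
The density of $\pi$ changes by a factor less than $3$ over this distance. Multiply by $\delta(y)^2$, integrate against $\pi$, and average over $x\in A^{-1}\mathbb B$. Applying (15) to the first term and $\delta\le2A$ to the second gives
$$\|\delta\nabla f\|^2\le6D^{-2}\|\nabla f\|^2+24\|\nabla^2f\|^2\le30\|h\|^2,$$
by (7). This proves (8).

## Appendix 2

We specify the digital run and complete Lemma 3.

A flight is simulated by exponential waiting times of rate $\lambda+1/D$. Each waiting time ends the flight with probability $1/(1+\lambda D)$ and otherwise leads to an attempt. The run is abandoned, with output zero, if it needs more than
$$n_e=\lceil10n_f(1+\lambda D)/\nu\rceil$$
waiting times. By Markov's inequality, the exact algorithm exceeds this cap with probability at most $\nu/10$. Put $\zeta=\nu/(30(m+2)n_e)$.

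Numbers are stored in fixed point with resolution $2^{-C_0\ell}$. Standard uniform, exponential and Gaussian variates are generated by inversion from $O(\ell)$ coins and truncated at magnitude $O(\ell)$. The vector $w$ is obtained by normalizing a Gaussian vector, with a fixed direction substituted if its norm is below $2^{-C_0\ell/2}$. For large $C_0$, all these variates agree with their exact counterparts to within $2^{O(\ell)-C_0\ell/2}$, outside an event of probability $\nu/10$.

Each waiting time involves $O(p\ell)$ coins, $O(1)$ passes and at most $2m$ gauge evaluations. In the coordinates $BB^T=I$, it moves $y$ by a moderate distance, whatever the coins. Since $n_e$ is at most a moderate multiple of $R$, part (i) follows.

For part (ii), couple the digital and exact runs through their variates. Their discrete decisions are the ends of flights, the integers $a_i/\rho$ and the acceptances in step 3. While these agree, both runs apply the same reflections. Reflections are isometries, so rounding errors in $w$ accumulate additively. The position $y$ is a sum of at most $n_e+1$ terms.

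By (2) and (4), the semi-axes of $\mathcal E(B)$ lie between $2^{-O(\ell)}$ and $2^{O(\ell)}$. The numbers $n_e$, $\Lambda$ and $1/\rho$ are also $2^{O(\ell)}$. All discrepancies, including those in $d_i/\rho$, are thus at most $2^{O(\ell)-C_0\ell/2}$. Choose $C_0$ so that they are below $\zeta/10$ and the final position error lies in $\nu(K-K)$.

Each decision uses a fresh uniform variate. Given the past, the probability that it differs between the runs or violates the safety margin is at most $3\zeta$. There are at most $(m+2)n_e$ decisions, so these events contribute at most $\nu/10$. Adding the errors from the cap, the variates and the total variation bound in Lemma 3 gives less than $\nu$. This proves part (ii). □
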